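# Solution size and identification of the optimal partition in semidefinite optimization: the dependence on the number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohammad-Nezhad and Terlaky showed that a central solution of a semidefinite optimization problem reveals the optimal partition, and can be rounded, once the barrier parameter is small relative to a condition number $\sigma$. We determine the worst-case cost of reaching this stage in terms of the matrix order $n$, the number of constraints $m$, and the bit size $\tau$ of the integer data. Let $n$ be large, let $5\le m\le n(n+1)/4$, and let $\tau$ be at least a fixed power of $n$. Then three quantities have worst-case value $\tau(n^2/m)^{\Theta(m)}$: the logarithm of the norm of the smallest feasible solution, $\log(1/\sigma)$, and the number of line segments needed to follow the central path, in a wide neighborhood, until the sizes of the eigenvalues reveal the partition. The last two statements concern problems with interior points. For fixed $m$, the first two quantities are $\tau n^{m\pm O(1)}$. In particular, the bound $\tau n^{O(m)}$ of Porkolab and Khachiyan is tight, up to the constant in the exponent, for $m\le n^{2-\delta}$ with $\delta>0$ fixed.

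*Keywords:* Semidefinite optimization, Optimal partition, Size of solutions, Interior point methods

*2010 MSC:* 90C22, 90C51, 90C60

## 1. Introduction

In linear optimization (LO), an interior point method (IPM) finds the optimal partition after polynomially many iterations, and a rounding step then produces an exact solution [17, 20]. The same holds for $P_*(\kappa)$ linear complementarity problems [11]. These results rest on Cramer's rule. For instance, a nonzero entry of a basic solution of $m$ equations with $\tau$-bit data has magnitude at least $2^{-O(m(\tau+\log m))}$, whatever the number of variables.

Mohammad-Nezhad and Terlaky [12, 13] carried this approach over to semidefinite optimization (SDO). Their identification theorem and rounding procedure require a barrier parameter $\mu<\sigma^2/n^2$, where $\sigma$ measures the smallest positive eigenvalue of a maximally complementary solution. Thus, the complexity of the approach depends on what replaces Cramer's bound in SDO.

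The known estimates are far apart. Porkolab and Khachiyan [16] proved that a feasible system of $m$ constraints on a positive semidefinite matrix of order $n$ has a solution $X$ with $\log\|X\|\le\tau n^{O(\min\{m,n^2\})}$. Related upper bounds appear in [2, 6, 12]. In the other direction, Khachiyan's chain of inequalities $y_i\ge y_{i+1}^2$ gives $\tau2^{\Omega(\min\{m,n\})}$. Pataki and Touzov [15] showed that such chains occur in general strictly feasible systems, with exponents at most $2$. A chain of this kind gains only a factor of $2$ per variable, whereas the upper bound allows a power of $n$. The degree of the central curve does grow with $n$ for fixed $m$ [10], but a large degree does not imply a large solution.

In this paper, we show that the larger rate is attained. Put
$$N:=\frac{n(n+1)}2,\qquad \Gamma:=\binom Nm .$$
Our upper bounds hold for all $1\le m<N$ and $\tau\ge1$. Our lower bounds hold in the range
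$$n\ge c_1,\qquad 5\le m\le N/2,\qquad \tau\ge n^{c_1},\tag{1}$$
where $c_1$ is a sufficiently large absolute constant. In this range $\Gamma=(n^2/m)^{\Theta(m)}$, and we prove the following.

- The worst-case logarithm of the norm of the smallest feasible solution is $\tau\Gamma^{\Theta(1)}$. It also lies between $\frac{\tau}{5}\lfloor n/(8m^2)\rfloor^{m-4}$ and $\tau n^{O(1)}(3n)^m$. This holds for both primal and dual systems (Theorem 8).
- For problems with interior points, the worst case of $\log(1/\sigma)$ obeys the same bounds, with $\tau/10$ in place of $\tau/5$ (Theorems 9 and 10).
- Starting from the central solution at $\mu=1$, an IPM finds the dimensions of the optimal partition in $\tau\Gamma^{O(1)}$ iterations. A method that moves along line segments in a wide neighborhood can need $\tau\Gamma^{\Omega(1)}$ iterations before the sizes of the eigenvalues reveal them, even under strict complementarity (Theorems 9 and 10).

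Hence, no bound of the form $\tau g(m)n^{O(1)}$ on the size of solutions is possible, for any function $g$. To our knowledge, no earlier example rules out such a bound.

The lower bounds use three constructions. First, a linear matrix inequality (LMI) can impose a long matrix product without variables for the partial products. Second, the resulting optimization problem can be arranged to have optimal value exactly $0$, so that no dual variables are needed to turn it into a feasibility problem. Third, one $d^{\text{th}}$ power of a structured matrix performs $r^2$ successive scalar $d^{\text{th}}$ powers, while only $O(r^2)$ variables are used.

Arithmetic circuits were encoded in SDO by Tarasov and Vyalyi [19]. Our first construction uses the block Hankel pattern familiar from symmetric linearizations of matrix polynomials [9]. The third uses clock and shift operators, and it is in the spirit of Strassen's degeneration of a matrix product to quadratically many scalar products [18].

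Section 2 collects the background. Section 3 contains the constructions. Section 4 proves the upper and lower bounds, and Section 5 discusses their scope.

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $\langle A,B\rangle$ for $\operatorname{tr}(A^TB)$, and $\|.\|$ for the Frobenius or Euclidean norm. Logarithms are to base $2$. All constants implied by $O$, $\Omega$, and $\Theta$ are absolute.

## 2. Preliminaries

We consider the pair
$$\text{(P)}\quad\min\big\{\langle C,X\rangle\mid\langle A^i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\big\},$$
$$\text{(D)}\quad\max\Big\{b^Ty\ \Big|\ S=C-\sum_{i=1}^my_iA^i\succeq0\Big\},$$
with $C,A^i\in\mathbb S^n$ and $1\le m<N$. Note that $\Gamma\ge N$. The data have *bit size* $\tau$ if they are integers of absolute value at most $2^\tau$. We refer to the following assumptions.

**Assumption 1.** *The matrices $A^1,\dots,A^m$ are linearly independent.*

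**Assumption 2.** *Both* (P) *and* (D) *are strictly feasible.*

Both assumptions hold if (D) is strictly feasible and has a nonempty bounded optimal set. Indeed, no $y\ne0$ then satisfies $\sum_iy_iA^i\preceq0$ and $b^Ty\ge0$. This gives Assumption 1 directly, and strict feasibility of (P) by separation.

### 2.1. The optimal partition

Let Assumptions 1 and 2 hold. An optimal solution $(X^*,y^*,S^*)$ is *maximally complementary* if $X^*+S^*$ has the largest possible rank, and *strictly complementary* if $X^*+S^*\succ0$. For a maximally complementary solution, let $\mathcal B$ and $\mathcal N$ be the column spaces of $X^*$ and $S^*$, and let $\mathcal T:=(\mathcal B+\mathcal N)^\perp$. These subspaces form the *optimal partition*, and their dimensions are denoted by $n_{\mathcal B}$, $n_{\mathcal N}$, and $n_{\mathcal T}$.

With orthonormal bases $Q_{\mathcal B}$ and $Q_{\mathcal N}$, the condition number of [12, 13] is
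$$\sigma:=\min\Big\{\max_{X\text{ optimal}}\lambda_{\min}(Q_{\mathcal B}^TXQ_{\mathcal B}),\ \max_{S\text{ optimal}}\lambda_{\min}(Q_{\mathcal N}^TSQ_{\mathcal N})\Big\},$$
where the term of a zero subspace is omitted.

### 2.2. The central path and its wide neighborhood

The central solution $(X(\mu),y(\mu),S(\mu))$ is the unique feasible solution with $XS=\mu I$. It is continuous in $\mu>0$, and it converges to a maximally complementary solution as $\mu\to0$, see [5, 8].

For any feasible solution we put $\mu:=\langle X,S\rangle/n$. The *wide neighborhood* $\mathcal W$ consists of the strictly feasible solutions with $\lambda_{\min}(XS)\ge\mu/n$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

(i) *Let $\bar n\ge n$. If a dual feasible $(y,S)$ has objective value within $\bar n\mu$ of the optimum, then $S\preceq2\bar nS(\mu)$. The analogous statement holds for* (P).

(ii) *If $(X,y,S)\in\mathcal W$, then $\frac1{2n^2}S(\mu)\preceq S\preceq2nS(\mu)$, and likewise for $X$.*

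*Proof.* We have $\mu\operatorname{tr}(S(\mu)^{-1}S)=\langle C,X(\mu)\rangle-b^Ty\le2\bar n\mu$. This and its primal analogue give (i) and the upper bounds in (ii). The lower bound follows from $S\succeq\frac\mu nX^{-1}\succeq\frac{\mu}{2n^2}X(\mu)^{-1}$. □

## 3. Very small numbers from few variables

Our aim is an LMI which defines a number $\epsilon$ with $0<\epsilon\le t^{d^k}$, for a small parameter $t$, using only $O(k)$ variables.

All dimensions in this section are $n^{O(1)}$, where $n$ is the order of the final problem. A rational object is called *short* if it does not depend on $t$ and has encoding length $n^{O(1)}$. The letter $K$ denotes a positive number that is at most $2^{n^{O(1)}}$ and does not depend on $t$. Its value may change between occurrences.

### 3.1. Power systems

A *power system* of degree $d\ge2$ and length $k\ge1$ consists of the following short objects:

- a subspace $\mathcal Y\subseteq\mathbb S^\rho$ and linear forms $\xi_1,\dots,\xi_k$ on $\mathcal Y$;
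- a symmetric matrix $H(x)$ that is linear in $x\in\mathbb R^k$;
- matrices $J$ and $V$ that are linear in $(t,Y)\in\mathbb R\times\mathcal Y$;
- constant matrices $E$ and $F$ of full column rank;
- a linear map $\mathcal G$ between spaces of symmetric matrices, and an integer $\gamma\ge1$.

We put $\Psi(x):=E^TH(x)^dE$. We regard $H$ and $\Psi$ as functions of $(t,Y)$ through the substitution
$$x=\big(t,\xi_1(Y),\dots,\xi_{k-1}(Y)\big).$$
The following properties are required.

- **(S1)** $H^2+J^TJ=\mathcal G(V^TV)$ for all $(t,Y)$, and $\mathcal G(I)\succ0$.
- **(S2)** $\|V\|^2=\gamma(t^2+\|Y\|^2)$ for all $(t,Y)$.
- **(S3)** $\Psi(x)\in\mathcal Y$ for all $x$, and $\|YF\|=\|Y\|$ for all $Y\in\mathcal Y$.
- **(S4)** The polynomial $\varphi_p(x):=\xi_p(\Psi(x))$ satisfies $\varphi_p(x_1,\dots,x_p,0,\dots,0)=x_p^d$ for $p=1,\dots,k$.

Let $g$ and $g'$ be the numbers of columns of $V$ and $F$. The *size* of the system is the pair
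$$m_0:=\dim\mathcal Y+\binom{g+1}2+\binom{g'+1}2,$$
$$n_0:=\operatorname{rows}(V)+g+1+6d\big(\operatorname{rows}(H)+\operatorname{rows}(J)\big).$$

The first system below is the most economical in $m_0$.

**Lemma 2.** *For all $d\ge2$ and $k\ge1$ there is a power system of degree $d$ and length $k$ with $m_0=k+2$ and $n_0\le7d(k+1)^2$.*

*Proof.* Let $\mathcal Y$ be the diagonal matrices of order $k$. Take $\xi_p(Y):=Y_{pp}$, $H(x):=\operatorname{diag}(x)$, and $V:=(t,Y_{11},\dots,Y_{kk})^T$. Let $J$ be block diagonal with $k$ blocks, where the $p^{\text{th}}$ block is the column $V$ with its $p^{\text{th}}$ entry deleted. Then $H^2+J^TJ=\|V\|^2I$.

Now take $\mathcal G(G):=GI$ for a scalar $G$, $\gamma:=1$, $E:=I$, and let $F$ be the all-ones column. Properties (S1)–(S4) are immediate, and $n_0=k+3+6dk(k+1)\le7d(k+1)^2$. □

For large $m$ we need a system whose order grows like $\sqrt k$.

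**Lemma 3.** *For all $d\ge2$ and $r\ge1$ there is a power system of degree $d$ and length $k=r^2$ with $m_0+2\le700r^2$ and $n_0+3\le110d^3r$.*

*Proof.* We construct complex matrices and identify each with the usual real matrix of twice the size. This identification preserves products and takes adjoints to transposes.

Let $q:=(3+4\sqrt{-1})/5$. It has modulus $1$. It is not an algebraic integer, so it is not a root of unity. On the space with orthonormal basis $e_{i,a}$, where $i\in\mathbb Z$ and $a\in\mathbb Z/d\mathbb Z$, define the unitary operators
$$W_{s,j}\,e_{i,a}:=q^{ij}e_{i+s,a+j},\qquad(s,j)\in\mathbb Z^2.$$
They are linearly independent, and
$$W_{s,j}W_{s',j'}=q^{s'j}W_{s+s',j+j'},\qquad W_{s,j}^*=q^{sj}W_{-s,-j}.\tag{2}$$
List the points of $\{1,\dots,r\}^2$ in lexicographic order as $\pi_1<\dots<\pi_k$, and put
$$\mathbf H(x):=\sum_{p=1}^kx_p\big(W_{\pi_p}+W_{\pi_p}^*\big).$$
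This operator changes the index $i$ by at most $r$. Consider its columns with $|i|\le3dr$. Let $H$ consist of their rows with $|i|\le3dr$, and let $J$ consist of their rows with $3dr<|i|\le3dr+r$. Then $H^2+J^*J$ is the section of $\mathbf H^2$ on $|i|\le3dr$.

*Properties* (S3) *and* (S4). Let $E$ have the columns $e_{di,0}$ with $|i|\le2r$. Take $\rho:=8r+2$, $\mathcal Y:=\mathbb S^\rho$, and $F:=I$. Then (S3) holds. Moreover $H^dE=\mathbf H^dE$, because $d$ steps from these columns stay within $|i|\le3dr$.

By (2), we can write $\mathbf H(x)^d=\sum_{|s|,|j|\le dr}f_{s,j}(x)W_{s,j}$. For $1\le s\le r$ and $|i|\le r$, the matrix $\Psi(x)$ contains the entry
$$e_{d(i+s),0}^*\,\mathbf H^d\,e_{di,0}=\sum_{|j|\le r}f_{ds,dj}(x)\,q^{d^2ij}.$$
For each $s$ this is a nonsingular Vandermonde system. Therefore, $f_{d\pi_p}(x)$ is a short linear function of $\Psi(x)$.

Suppose that $x_{p+1}=\dots=x_k=0$. Then $\pi_p$ is the lexicographically largest index that can occur in $\mathbf H(x)$. A sum of $d$ such indices equals $d\pi_p$ only if all of them equal $\pi_p$. Hence $f_{d\pi_p}(x)=\omega_px_p^d$, where $\omega_p$ is a power of $q$. We choose $\xi_p$ so that $\xi_p(\Psi(x))=\operatorname{Re}(\bar\omega_pf_{d\pi_p}(x))$ for all $x$, and (S4) follows.

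*Properties* (S1) *and* (S2). Put $\bar e_i:=\sum_ae_{i,a}$, and let $E_1$ have the columns $\bar e_i$ with $|i|\le4r$. Let $V_1$ consist of the rows of $\mathbf HE_1$ with $|i|\le5r$, so that $V_1^*V_1=E_1^*\mathbf H^2E_1$.

For a Hermitian operator $T=\sum_{|s|,|j|\le2r}g_{s,j}W_{s,j}$ we have
$$\bar e_{i+s}^{\,*}\,T\,\bar e_i=d\sum_{|j|\le2r}g_{s,j}\,q^{ij},\qquad|i|,|s|\le2r.$$
These Vandermonde systems determine all the $g_{s,j}$. Thus, there is a short real-linear map $\mathcal G_1$ that takes $E_1^*TE_1$ to the section of $T$ on $|i|\le3dr$. The choices $T=\mathbf H^2$ and $T=I/d$ give $\mathcal G_1(V_1^*V_1)=H^2+J^*J$ and $\mathcal G_1(I)=I/d$.

Now pass to real matrices. Choose a short integer $\gamma$ such that $\gamma(t^2+\|Y\|^2)-\|V_1\|^2$ is positive definite. This quadratic form has at most $56r^2$ variables. By an $LDL^T$ factorization and the four-square theorem, it is a sum of at most $224r^2$ squares of short linear forms. Arrange these forms in a $15r\times15r$ matrix $V_2$, filling the remaining places with zeros. Put $V:=\operatorname{diag}(V_1,V_2)$, and let $\mathcal G$ apply $\mathcal G_1$ to the leading block of its argument. Then (S1) and (S2) hold.

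*Size.* We have $g'=\rho\le10r$, $g\le33r$, $\operatorname{rows}(V)\le22dr+15r$, and $\operatorname{rows}(H)+\operatorname{rows}(J)\le15d^2r$. Hence $m_0\le671r^2$ and $n_0\le90d^3r+22dr+48r+1$, which imply the stated bounds. □

### 3.2. Matrix products without intermediate variables

Fix a power system, introduce a variable $G\in\mathbb S^g$, and write
$$\Delta:=G-V^TV.$$
Let $2\le e\le2d$, and consider a product
$$\Pi:=R_0^THR_1H\cdots R_{e-1}HR_0$$
with $e$ factors $H$. The matrices $R_\ell$ are short, $R_0$ has full column rank, and $R_\ell=R_\ell^T=R_{e-\ell}$ for $1\le\ell<e$. Lemma 4 ties a symmetric matrix $U$ to a multiple of $\Pi$, with an error that is linear in $\Delta$.

**Lemma 4.** *For fixed $t$ and $\theta>0$ there are two LMIs in $(Y,G,U)$, each of order*
$$\operatorname{cols}(R_0)+(e-1)\big(\operatorname{rows}(H)+\operatorname{rows}(J)\big),$$
*with the following properties whenever $t^2+\|Y\|^2\le1$.*

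(i) *If both hold, then $\|U-\theta\Pi\|\le K\theta\|\Delta\|$.*

(ii) *If $U=\theta\Pi$ and $\Delta=\delta I$ with $\delta\ge0$, then both hold. They hold strictly if $\delta>0$.*

*Their coefficients are short linear combinations of $1$, $\theta$, and $\theta t$.*

*Proof.* We describe the LMIs as quadratic forms in vectors $a,u_1,u_1',\dots,u_{e-1},u'_{e-1}$. Put $v_0:=R_0a$ and $v_\ell:=R_\ell u_\ell$, and define
$$P:=\sum_{\ell=1}^{e-1}\Big(\|u_\ell\|^2+\|u'_\ell\|^2-2u_\ell^THv_{\ell-1}-2u_\ell'^TJv_{\ell-1}+v_{\ell-1}^T\mathcal G(G)v_{\ell-1}\Big),$$
$$L:=\sum_{\ell=0}^{e-1}v_\ell^THv_{e-1-\ell}-\sum_{\ell=1}^{e-1}u_\ell^TR_\ell u_{e-\ell}.$$
The coefficients of both forms are affine in $(t,Y,G)$.

Let $\varrho$ be the vector of all the residuals $u_\ell-Hv_{\ell-1}$ and $u'_\ell-Jv_{\ell-1}$. The change of coordinates from $(a,u,u')$ to $(a,\varrho)$ is unit triangular, and its inverse has norm at most $K$. By (S1),
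$$P=\|\varrho\|^2+\sum_{\ell=1}^{e-1}v_{\ell-1}^T\mathcal G(\Delta)v_{\ell-1}.\tag{3}$$

At $\varrho=0$, each term of the two sums in $L$ equals $a^T\Pi a$. The sums have $e$ and $e-1$ terms, so $L=a^T\Pi a$ there. Furthermore,
$$\nabla_{u_\ell}L=2R_\ell\big(Hv_{e-1-\ell}-u_{e-\ell}\big)$$
vanishes at $\varrho=0$, and $L$ does not depend on $u'$. Thus $L$ has no cross terms between $a$ and $\varrho$. Consequently, there is a short integer $\kappa$ such that
$$|L-a^T\Pi a|\le(\kappa-1)\|\varrho\|^2.\tag{4}$$

The two LMIs state that the forms
$$\theta\kappa P\pm\big(\theta L-a^TUa\big)$$
are positive semidefinite. Evaluating them at $\varrho=0$ and using (3) gives $|a^T(\theta\Pi-U)a|\le K\theta\|\Delta\|\|a\|^2$, which proves (i).

Under the hypotheses of (ii), relations (3) and (4) show that both forms are at least
$$\theta\|\varrho\|^2+\theta\kappa\delta\,a^TR_0^T\mathcal G(I)R_0a.$$
This proves (ii). □

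### 3.3. A problem whose optimal value is zero

Let $t>0$. We take the variables $y=(Y,G,Z)\in\mathcal Y\times\mathbb S^g\times\mathbb S^{g'}$, and let $M(y)\succeq0$ be the direct sum of the following constraints:

- $\begin{bmatrix}I&V\\V^T&G\end{bmatrix}\succeq0$ and $\operatorname{tr}G\le\gamma$;
- the LMIs of Lemma 4 with $U=Y$, $\theta=t$, and $\Pi=\Psi$;
- the LMIs of Lemma 4 with $U=Z$, $\theta=t^2$, and $\Pi=F^T\Psi^2F$.

In the second item, $e=d$ and $R_0=E$. In the third, $e=2d$, $R_0=EF$, and $R_d=EE^T$. All other $R_\ell$ are identity matrices. Hence $M$ has $m_0$ variables and order at most $n_0$. Define
$$f(y):=\operatorname{tr}G-\gamma\big(t^2+\operatorname{tr}Z\big),\qquad z(y):=\xi_k(Y).$$
The variable $Z$ computes $\|Y\|^2$ a second time, with an error much smaller than $\Delta$. This makes the affine function $f$ comparable to $\operatorname{tr}\Delta$.

**Lemma 5.** *There is $t_0\ge2^{-n^{O(1)}}$ such that, for $0<t\le t_0$, the following hold for some $\epsilon$ with $0<\epsilon\le t^{d^k}$.*

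(a) *The set $\{y\mid M(y)\succeq0\}$ is bounded, and $|z-\epsilon|\le f$ on it.*

(b) *This set contains a point $y^*$ with $f(y^*)=0$, and a point with $M(y)\succ0$.*

(c) *There is $X_1\succeq0$ with $\langle X_1,M(y)\rangle\equiv f(y)$ and $X_1+M(y^*)\succ0$.*

*Proof.* Choose $t_0$ so that each of the finitely many quantities $Kt$ below is at most $1/3$. The map $Y\mapsto t\Psi(t,Y)$ has norm and Lipschitz constant at most $Kt$ on the unit ball of $\mathcal Y$. It therefore has a unique fixed point $Y^*$ there, and $\|Y^*\|\le Kt$. Put $\epsilon:=\xi_k(Y^*)$.

We first estimate $\epsilon$. Let $x_1:=t$ and $x_{p+1}:=\xi_p(Y^*)$, so that
$$x_{p+1}=t\varphi_p(x_1,\dots,x_k),\qquad p=1,\dots,k.$$
The vector $(x_1,\dots,x_k)$ lies in the unit ball, on which $t\varphi$ has Lipschitz constant at most $Kt\le1/3$. Fix $p$ and write $x_{>p}:=(x_{p+1},\dots,x_{k+1})$. Compare $t(\varphi_p,\dots,\varphi_k)$ at $(x_1,\dots,x_k)$ and at $(x_1,\dots,x_p,0,\dots,0)$. By (S4),
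$$\big\|x_{>p}-(tx_p^d,0,\dots,0)\big\|\le\tfrac13\|x_{>p}\|.$$
Hence $\|x_{>p}\|\le\frac32t|x_p|^d$, and then $|x_{p+1}-tx_p^d|\le\frac12t|x_p|^d$. By induction, $0<x_{p+1}\le x_p^d$. Thus $0<\epsilon=x_{k+1}\le t^{d^k}$.

For (b), let $y^*$ consist of $Y^*$, $G^*:=V^TV$, and $Z^*:=t^2F^T\Psi^2F$, with $V$ and $\Psi$ evaluated at $(t,Y^*)$. By (S3), $\operatorname{tr}Z^*=\|Y^*\|^2$, and so (S2) gives $f(y^*)=0$. Also $\operatorname{tr}G^*<\gamma$. By Lemma 4(ii), $y^*$ is feasible, and $(Y^*,G^*+\delta I,Z^*)$ is strictly feasible for small $\delta>0$.

For (a), let $M(y)\succeq0$. Then $\Delta\succeq0$, and (S2) together with $\operatorname{tr}G\le\gamma$ gives $t^2+\|Y\|^2\le1$. By Lemma 4(i),
$$\|Y-t\Psi\|\le Kt\operatorname{tr}\Delta,\qquad\|Z-t^2F^T\Psi^2F\|\le Kt\operatorname{tr}\Delta.\tag{5}$$
In particular, the feasible set is bounded. By (5) and (S3), we have $\gamma\big|\operatorname{tr}Z-\|Y\|^2\big|\le Kt\operatorname{tr}\Delta$. Therefore
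$$f(y)=\operatorname{tr}\Delta+\gamma\big(\|Y\|^2-\operatorname{tr}Z\big)\ge\tfrac23\operatorname{tr}\Delta.\tag{6}$$
The contraction property gives $\|Y-Y^*\|\le\frac32\|Y-t\Psi\|$. Hence $|z(y)-\epsilon|\le Kt\operatorname{tr}\Delta\le f(y)$.

For (c), these estimates also give $\|y-y^*\|\le Kf(y)$ on the feasible set. Let $\Pi_0$ be the orthogonal projector onto the null space of $M(y^*)$. For small $\eta>0$, the affine function $f-\eta\langle\Pi_0,M\rangle$ is then nonnegative on the feasible set, and it vanishes at $y^*$. By strict feasibility and duality, it equals $\langle X',M\rangle$ for some $X'\succeq0$. Take $X_1:=X'+\eta\Pi_0$. □

### 3.4. Choice of the parameters

**Theorem 6.** *Let* (1) *hold. There is an integer $\Lambda=\Lambda(m,n)\ge10$ with*
$$\Lambda\ge\Gamma^{\Omega(1)},\qquad\Lambda\ge\Big\lfloor\frac n{8m^2}\Big\rfloor^{m-4},\tag{7}$$
*for which the following is true. Let $m'\in\{m-2,m-1\}$ and $n'\in\{n-3,n-2,n-1\}$. Then there are an affine map $M:\mathbb R^{m'}\to\mathbb S^{n'}$, affine functions $f$ and $z$, and a number $0<\epsilon\le2^{-\tau\Lambda/5}$ that satisfy* (a)–(c) *of Lemma 5.*

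*Moreover, there is an integer $\alpha$ with $4n^2\le\alpha\le2^\tau$ such that $\alpha M$, $\alpha f$, and $\alpha z$ have bit size $\tau-1$.*

*Proof.* We consider two power systems.

The first is that of Lemma 2 with $k=m-4$ and $d=\lfloor n/(8m^2)\rfloor$. It is available if $d\ge2$, and then $m_0=m-2$ and $n_0\le7n/8$. If $m<3520^2$, then $d\ge\sqrt n$ because $c_1$ is large. In this case $\Gamma\le n^{2m}\le(d^k)^{20}$.

The second is available if $m\ge3520^2$. It is the system of Lemma 3 with
$$r=\lfloor\sqrt m/3520\rfloor,\qquad d=\big\lfloor2(n/\sqrt m)^{1/3}\big\rfloor.$$
Here $m_0\le m-2$ and $n_0+3\le n/4$. Since $d\ge\max\{2,(n^2/m)^{1/6}\}$ and $k=r^2\ge m/7040^2$, we get
$$\Gamma\le(3n^2/m)^m\le d^{8m}\le(d^k)^{O(1)}.$$

Let $\Lambda$ be the largest available value of $d^k$. Then (7) holds, and $\Lambda\ge10$ because $\Gamma\ge N$ and $c_1$ is large. Apply Lemma 5 with $t:=2^{-\lfloor\tau/4\rfloor}$, which is at most $t_0$ by (1). This gives $\epsilon\le2^{-\tau\Lambda/5}$.

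To reach the dimensions $(m',n')$, append a block $I+\sum_iy_i'T^i$. Here the $y'_i$ are $m'-m_0$ new variables, and the $T^i$ are linearly independent traceless symmetric matrices with entries in $\{0,\pm1\}$. There is room for this block. For the first system it has order at least $2$ and at most one variable. For the second it has order at least $3n/4$ and at most $N/2$ variables. The new block has a bounded feasible set. Properties (a)–(c) persist when $y^*$ and $X_1$ are extended by zeros.

Finally, all coefficients are short polynomials in $t$ of degree at most $3$. Let $\alpha$ be $t^{-3}$ times a common denominator. Then $\alpha\ge4n^2$, and both $\alpha$ and the scaled coefficients are integers of magnitude at most $K2^{3\tau/4}\le2^{\tau-1}$. □

## 4. Size of solutions and identification of the optimal partition

### 4.1. Polynomial relations along the central path

We use two classical elimination matrices.

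- For $N+1$ bilinear forms in $N-m+1$ and $m+1$ variables, there is one of order $\nu_1:=(N+1)\Gamma$, see Theorems 3.1 and 3.3 in Chapter 14 of [7].
- For $m+1$ forms of degree $n$ in $m+1$ variables, Macaulay's matrix has order $\nu_2:=\binom{(m+1)n}m\le3(3n)^m$, see Section 3.4 of [4].

In both cases, each entry of the matrix is $0$ or a coefficient of one of the forms. The determinant is not identically zero, and it vanishes whenever the forms have a common zero in the corresponding (bi)projective space.

To treat systems without interior points as well, we let the data depend on $\mu$. We write $\mathsf e_j$ for the $j^{\text{th}}$ elementary symmetric function of the eigenvalues. The proof of Lemma 7 uses Canny's perturbation device [3].

**Lemma 7.** *Let $A^i,b,b',C,C'$ have bit size $\tau$, and let Assumption 1 hold. Suppose that, for every $\mu>0$, the data $(A^i,b+\mu b',C+\mu C')$ satisfy Assumption 2. Let $(X(\mu),y(\mu),S(\mu))$ be their central solution with parameter $\mu$. Let either*

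(i) *$\ell(\mu)$ be an entry of $X(\mu)$, $y(\mu)$, or $S(\mu)$, and $\nu=\nu_1$; or*

(ii) *$\ell(\mu)$ be such an entry, or $\mathsf e_j(X(\mu))$, or $\mathsf e_j(S(\mu))$, and $\nu=\nu_2$.*

*Then there is $R\in\mathbb Z[\mu,\zeta]$, of degree at most $\nu$ in $\zeta$, with $R(0,.)\not\equiv0$ and $R(\mu,\ell(\mu))=0$ for all $\mu>0$. The absolute values of its coefficients sum to at most $2^h$, where $h=\tau n^{O(1)}\nu$.*

*Apart from the bound on the coefficients, case* (i) *also holds for integer linear combinations of entries.*

*Proof.* In each case we give a square polynomial system $\phi_1=\phi_2=\dots=0$ of which the central solution is a nonsingular zero, and we write $\ell=\psi/\chi$ with $\chi\neq0$ at that zero.

In case (i), parametrize the solutions of the primal equations by $N-m$ variables, using Cramer's rule, and parametrize $S$ by $y$. After clearing denominators, $XS+SX=2\mu I$ is a system of $N$ biaffine equations. Here $\psi$ is affine and $\chi$ is a constant.

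To see that the zero is nonsingular, use a common eigenbasis of $X(\mu)$ and $S(\mu)$, with eigenvalues $x_i$ and $s_i$. A null vector $(\dot X,\dot S)$ of the Jacobian satisfies
$$(s_i+s_j)\dot X_{ij}+(x_i+x_j)\dot S_{ij}=0,\qquad\langle\dot X,\dot S\rangle=0.$$
These equations force $\dot X=\dot S=0$.

In case (ii), the unknown is $y$, and
$$\phi_i:=(b_i+\mu b'_i)\det S-\mu\langle A^i,\operatorname{adj}S\rangle,\qquad i=1,\dots,m.$$
At $y(\mu)$, the Jacobian is a nonzero multiple of the positive definite matrix with entries $\langle A^i,S^{-1}A^jS^{-1}\rangle$. Since $X=\mu\operatorname{adj}S/\det S$ and $\mathsf e_j(X)=\mu^j\mathsf e_{n-j}(S)/\det S$, we can take $\psi$ and $\chi$ of degree at most $n$ in $y$.

In both cases, all coefficients lie in $\mathbb Z[\mu]$ and have encoding length $\tau n^{O(1)}$. Append $\phi_0:=\psi-\zeta\chi$, homogenize, and let $\mathcal M(.)$ denote the elimination matrix. Its determinant is a nonzero polynomial of degree $\nu$ in the coefficients of the forms. Hence there is a system $\phi'$, with coefficients in $\{0,\dots,\nu\}$, such that $\det\mathcal M(\phi')\ne0$.

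It follows that $\det\mathcal M(\phi+\eta\phi')$ is a nonzero polynomial in $(\eta,\mu,\zeta)$. Let $R$ be the coefficient of the lowest power of $\eta$ that occurs in it. Expanding the determinant gives the bounds on the degree and on the coefficients.

Fix $\mu>0$. By the implicit function theorem, the equations $\phi_i+\eta\phi'_i=0$ with $i\ge1$ have a solution that tends to the central solution as $\eta\to0$. At this solution put $\zeta(\eta):=(\psi+\eta\phi_0')/\chi$. The determinant vanishes at $(\eta,\mu,\zeta(\eta))$. Dividing by the lowest power of $\eta$ and letting $\eta\to0$ gives $R(\mu,\ell(\mu))=0$. Finally, divide $R$ by the largest power of $\mu$ that divides it. □

Every finite accumulation point of $\ell(\mu)$ as $\mu\to0$ is a root of $R(0,.)$. By Cauchy's bound, every nonzero complex root $\zeta$ of this polynomial satisfies
$$2^{-h}\le|\zeta|\le2^h.\tag{8}$$

### 4.2. The size of feasible solutions

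By a solution we mean $X$ for the constraints of (P), and $y$ for the constraints of (D).

**Theorem 8.** *Consider the constraints of* (P)*, or those of* (D)*, with data of bit size $\tau$ that satisfy Assumption 1.*

(i) *A feasible system of either type has a solution of norm at most $2^h$, where*
$$h=\tau n^{O(1)}\min\{\Gamma,(3n)^m\}.$$

(ii) *If* (1) *holds, then there is a strictly feasible system of each type all of whose solutions have norm at least $2^{\tau\Lambda/5}$, where $\Lambda$ satisfies* (7).

*Proof.* (i) Let $X^\circ$ be feasible for (P). Use the objective matrix $I$ and the right-hand sides $b_i+\mu\operatorname{tr}A^i$. Then $X^\circ+\mu I$ and $S=I$ are strictly feasible, and $\operatorname{tr}X(\mu)\le\operatorname{tr}X^\circ+2n\mu$. Hence $X(\mu)$ has an accumulation point as $\mu\to0$. This point is feasible for the original system, and Lemma 7 and (8) bound its entries.

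For (D), use the matrix $C+\mu I$ and the objective $b_i=\operatorname{tr}A^i$, which amounts to minimizing $\operatorname{tr}S$. In the same way $S(\mu)$, and hence $y(\mu)$, stays bounded, and the same argument applies.

(ii) For (D), take $(m',n')=(m-1,n-2)$ in Theorem 6, and add one variable $w$:
$$M(y)\succeq0,\qquad\begin{bmatrix}w&1\\1&z(y)-f(y)\end{bmatrix}\succeq0.$$
By (a), $z-f\le\epsilon$, and so $w\ge1/\epsilon$. Since $z-f=\epsilon$ at $y^*$, there are strictly feasible points with $y$ near $y^*$ and $w$ large. Assumption 1 holds because the feasible set of $M$ is bounded.

For (P), take $(m',n')=(m-1,n-1)$. Consider the matrices $X\succeq0$ with
$$\Big\langle X,\ \operatorname{diag}\big(M(y),-z(y)-f(y)\big)\Big\rangle=-1\qquad\text{for all }y.$$
This is a system of $m$ linear equations. The $m-1$ homogeneous ones are independent because the feasible set of $M$ is bounded. Setting $y=y^*$ gives $-1\ge-\epsilon X_{nn}$, and so $X_{nn}\ge1/\epsilon$.

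It remains to find a positive definite solution. The problem $\min\{z+f\mid M\succeq0\}$ has optimal value $\epsilon$ and satisfies Assumption 2. Hence there are $X'\succ0$ and $\epsilon'>0$ with $\langle X',M\rangle\equiv z+f-\epsilon'$. Then $\operatorname{diag}(X',1)/\epsilon'$ is a positive definite solution. Its existence also shows that the inhomogeneous equation is independent of the others.

In both cases, multiplying the data by $\alpha$ gives bit size $\tau$ and leaves the solutions unchanged. □

### 4.3. An upper bound for identification

**Theorem 9.** *Let the data have bit size $\tau$ and satisfy Assumptions 1 and 2. Then*
$$\log(1/\sigma)\le\tau\min\big\{\Gamma^{O(1)},\ n^{O(1)}(3n)^m\big\}.$$
*Furthermore, there are $\vartheta,\bar\mu\ge2^{-\tau\Gamma^{O(1)}}$, depending only on $m$, $n$, and $\tau$, with the following property. For every $(X,y,S)\in\mathcal W$ with $\mu\le\bar\mu$, exactly $n_{\mathcal B}$ eigenvalues of $X$ and exactly $n_{\mathcal N}$ eigenvalues of $S$ are at least $\vartheta$.*

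*Proof.* Let $(X^*,y^*,S^*)$ be the limit of the central path. It is maximally complementary, so a lower bound on the positive eigenvalues of $X^*$ and $S^*$ is a lower bound on $\sigma$. We treat $X^*$, since the argument for $S^*$ is the same.

By Lemma 7(ii) and (8), the product of the positive eigenvalues of $X^*$ is at least $2^{-h}$, and their sum is at most $2^h$. Each of them is therefore at least $2^{-nh}$. This gives the second bound on $\sigma$.

From now on, take $\nu$ and $h$ from Lemma 7(i). Every integer combination of the entries of $X^*$ has degree at most $\nu$ over $\mathbb Q$. By the primitive element theorem, these entries generate a field of degree at most $\nu$.

Let $\beta\le2^{Nh}$ be the product of the absolute leading coefficients of the $N$ polynomials $R(0,.)$ that belong to the entries. The entries of $\beta X^*$ are algebraic integers whose conjugates have modulus at most $2^{(N+1)h}$. Hence a nonzero eigenvalue of $\beta X^*$ is an algebraic integer of degree at most $n\nu$ whose conjugates have modulus at most $n2^{(N+1)h}$. The product of these conjugates is a nonzero integer. Therefore, every positive eigenvalue of $X^*$ is at least
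$$\sigma_0:=\big(n2^{(N+1)h}\big)^{-n\nu}\ge2^{-\tau\Gamma^{O(1)}}.$$
This gives the first bound on $\sigma$.

Next we bound the distance to the limit. Let $\ell(\mu)$ be an entry of $X(\mu)$, with limit $\ell^*$. Put
$$\delta(\mu):=\big(2^{h+(h+1)\nu}\mu\big)^{1/\nu},$$
and suppose that $2\nu\delta(\mu)<1$. If $0<\mu'\le\mu$ and $|\ell(\mu')|\le2^{h+1}$, then
$$|R(0,\ell(\mu'))|=|R(0,\ell(\mu'))-R(\mu',\ell(\mu'))|\le\delta(\mu)^\nu.$$
The leading coefficient of $R(0,.)$ is a nonzero integer, so $\ell(\mu')$ is within $\delta(\mu)$ of one of its at most $\nu$ roots. Thus, the part of the interval $\ell((0,\mu])$ that lies in $[-2^{h+1},2^{h+1}]$ has length at most $2\nu\delta(\mu)<1$. The closure of this interval contains $\ell^*$, and $|\ell^*|\le2^h$, so this part is the whole interval. Summing over the entries, we get
$$\|X(\mu)-X^*\|\le2n\nu\,\delta(\mu).\tag{9}$$

Choose $\bar\mu\ge2^{-\tau\Gamma^{O(1)}}$ so that the right-hand side of (9) is less than $\sigma_0/(8n^3)$ for $\mu\le\bar\mu$. Put $\vartheta:=\sigma_0/(4n^2)$. By Lemma 1(ii), the $n_{\mathcal B}$ largest eigenvalues of $X$ are at least $\vartheta$, and the others are less than $\vartheta$. □

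*Remark 1.* A short-step IPM started at the central solution with $\mu=1$ reaches $\bar\mu$ in $O(\sqrt n\log(1/\bar\mu))=\tau\Gamma^{O(1)}$ iterations [5]. Inequality (9) is an error bound of the type in Lemma 2 of [13]. Its exponent is $1/\nu$, and its constant is explicit.

### 4.4. A lower bound for identification

Theorem 10 gives two problems with different optimal partitions whose central paths agree, up to a factor $8n^2$, until $\mu$ is extremely small. Counting line segments in a wide neighborhood follows [1]. That variables of order $\sqrt\mu$ force slow progress was observed for complementarity problems in [14].

**Theorem 10.** *Let* (1) *hold, let $\Lambda$ be as in Theorem 6, and put $\mu_*:=2^{-\tau\Lambda/10}$. There are two problems $\mathcal I_0$ and $\mathcal I_1$, of dimensions $(m,n)$ and bit size $\tau$, which satisfy Assumptions 1 and 2 and have the following properties.*

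(i) *Problem $\mathcal I_0$ has $n_{\mathcal T}=1$. Problem $\mathcal I_1$ has $n_{\mathcal T}=0$ and $\sigma\le\mu_*$.*

(ii) *For $\mu_*\le\mu\le1$, their central solutions satisfy*
$$\tfrac1{8n^2}S^0(\mu)\preceq S^1(\mu)\preceq8n^2S^0(\mu),\qquad\tfrac1{8n^2}X^0(\mu)\preceq X^1(\mu)\preceq8n^2X^0(\mu).$$

(iii) *For either problem, every polygonal path in $\mathcal W$ from a point with $\mu\ge1$ to a point with $\mu\le\mu_*$ has at least $\tau\Lambda/(440\log n)$ segments.*

*Proof.* Take $(m',n')=(m-2,n-3)$ in Theorem 6. For $\iota\in\{0,1\}$, let $\mathcal I_\iota$ be the following problem in dual form:
$$\min\Big\{f(y)+w_2\ \Big|\ \operatorname{diag}\Big(M(y),\begin{bmatrix}1&w_1\\w_1&w_2\end{bmatrix},\ w_1+\iota z(y)\Big)\succeq0\Big\}.$$
It is strictly feasible. Its optimal set is given by $M(y)\succeq0$, $f(y)=0$, and $w_1=w_2=0$, and this set is nonempty and bounded. Hence Assumptions 1 and 2 hold.

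We work with these rational data. The integer data are obtained by multiplying $A^i$, $b$, and $C$ by $\alpha$, which multiplies $S$ and $\mu$ by $\alpha$ and leaves $X$ unchanged. Since $\Lambda\ge10$, we have $\alpha\epsilon\le\mu_*$. Also $\alpha\ge4n^2$. Therefore, the range $[\mu_*,1]$ for the integer data corresponds to a part of the range
$$\epsilon^2\le\mu\le\frac1{4n^2}\tag{10}$$
for the rational data.

(i) By (c), the matrices $\operatorname{diag}(X_1,0,1,0)$ and $\operatorname{diag}(M(y^*),1,0,\iota\epsilon)$ form an optimal pair. For $\iota=1$ this pair is strictly complementary. In that case the last unit vector lies in $\mathcal N$, and every optimal $S$ has $S_{nn}=\epsilon$ by (a). After scaling, $\sigma\le\alpha\epsilon\le\mu_*$.

For $\iota=0$, every optimal $S$ has $S_{nn}=0$. Every optimal $X$ has $X_{n-2,n-2}=0$ by complementarity, and hence $X_{n-2,n-1}=0$. The primal equation that belongs to $w_1$ is $2X_{n-2,n-1}+X_{nn}=0$, so $X_{nn}=0$. Thus $n_{\mathcal T}=1$.

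(ii) Let $\hat y(\mu)$ be the central solution of $\min\{f\mid M\succeq0\}$, so that $f(\hat y(\mu))\le(n-3)\mu$. Put
$$\hat S(\mu):=\operatorname{diag}\big(M(\hat y(\mu)),1,\mu,\sqrt\mu\big).$$
We claim that, in the range (10) and for both values of $\iota$,
$$\tfrac1{4n}\hat S(\mu)\preceq S^\iota(\mu)\preceq2n\hat S(\mu).\tag{11}$$

At the central solution of $\mathcal I_\iota$ we have $f(y)+w_2\le n\mu$, and both terms are nonnegative. Lemma 1(i), applied to $\min\{f\mid M\succeq0\}$, gives $M(y)\preceq2nM(\hat y(\mu))$. The second block is at most $2\operatorname{diag}(1,w_2)\preceq2n\operatorname{diag}(1,\mu)$. By (a) and (10), the last entry is at most $\sqrt{n\mu}+\epsilon+n\mu\le2n\sqrt\mu$. This proves the upper bound in (11).

For the lower bound, consider the point $y=\hat y(\mu)$, $w_1=\sqrt\mu$, $w_2=3\mu$. Its objective value is at most $n\mu$. Since $z(y)\ge-n\mu\ge-\frac12\sqrt\mu$, its slack matrix is at least $\frac12\hat S(\mu)$. Lemma 1(i) now gives $\frac12\hat S(\mu)\preceq2nS^\iota(\mu)$.

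This proves (11). Statement (ii) follows, because $X^\iota(\mu)=\mu S^\iota(\mu)^{-1}$.

(iii) By (11) and Lemma 1(ii), every point of $\mathcal W$ in the range (10) satisfies
$$\frac{\sqrt\mu}{8n^3}\le S_{nn}\le4n^2\sqrt\mu.$$
Consider a segment in $\mathcal W$ whose endpoints have parameters $\mu_0>\mu_1$ in this range. Both $\mu$ and $S_{nn}$ are affine along the segment. At the point with $\mu=\sqrt{\mu_0\mu_1}$, the first endpoint has weight at most $\sqrt{\mu_1/\mu_0}$. At that point, therefore,
$$\frac{(\mu_0\mu_1)^{1/4}}{8n^3}\le S_{nn}\le8n^2\sqrt{\mu_1}.$$
It follows that $\log(\mu_0/\mu_1)\le4\log(64n^5)\le44\log n$.

Apply this to the part of each segment of the path on which the scaled parameter lies in $[\mu_*,1]$. Since $\log(1/\mu_*)=\tau\Lambda/10$, we obtain (iii). □

*Remark 2.* The rounding procedure of [13] requires $\mu<\sigma^2/n^2$. For the strictly complementary problem $\mathcal I_1$ this is below $\mu_*$. Thus, Theorem 10(iii) bounds from below the number of segments in $\mathcal W$ needed to produce its input, starting from $\mu=1$.

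## 5. Concluding remarks and conclusion

In the range (1), the role of Cramer's bound in SDO is played by $\tau\Gamma^{\Theta(1)}$. This quantity describes the worst case of the size of feasible solutions, of $\log(1/\sigma)$, and of the number of line segments needed before the sizes of the eigenvalues reveal the optimal partition. It equals $\tau n^{\Theta(m)}$ for $m\le n^{2-\delta}$ with $\delta>0$ fixed. For fixed $m$, the exponent of $n$ in the first two quantities is $m$, up to an additive absolute constant.

These results do not give a lower bound on the time needed to decide feasibility, since a decision algorithm need not write down a solution. Nor does Theorem 10(iii) apply to methods that use curved steps or leave $\mathcal W$. Two questions remain: the exact exponent of $n$ for fixed $m$, and the exact power of $\Gamma$ when $m$ grows with $n$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2(1):140–178, 2018.

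[2] S. Basu and A. Mohammad-Nezhad. On the central path of semidefinite optimization: degree and worst-case convergence rate. arXiv:2105.06630, 2021.

[3] J. Canny. Generalised characteristic polynomials. *J. Symbolic Comput.*, 9(3):241–250, 1990.

[4] D. A. Cox, J. Little, and D. O'Shea. *Using Algebraic Geometry*. Springer, second edition, 2005.

[5] E. de Klerk. *Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications*. Kluwer, 2002.

[6] J. Elliott, C. Ickstadt, T. Theobald, and E. Tsigaridas. On the equivalence of semidefinite programming and zero-sum semidefinite games. arXiv:2604.22495, 2026.

[7] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[8] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM J. Optim.*, 12(4):1090–1099, 2002.

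[9] N. J. Higham, D. S. Mackey, N. Mackey, and F. Tisseur. Symmetric linearizations for matrix polynomials. *SIAM J. Matrix Anal. Appl.*, 29(1):143–159, 2006.

[10] S. Hoşten, I. Shankar, and A. Torres. The degree of the central curve in semidefinite, linear, and quadratic programming. arXiv:2011.15115, 2020.

[11] T. Illés, J. Peng, C. Roos, and T. Terlaky. A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems. *SIAM J. Optim.*, 11(2):320–340, 2000.

[12] A. Mohammad-Nezhad and T. Terlaky. On the identification of optimal partition for semidefinite optimization. Technical Report 17T-008, Dept. of ISE, Lehigh U., 2017.

[13] A. Mohammad-Nezhad and T. Terlaky. A rounding procedure for semidefinite optimization. Technical Report 17T-009, Dept. of ISE, Lehigh U., 2017.

[14] R. D. C. Monteiro and S. J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput. Optim. Appl.*, 3:131–155, 1994.

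[15] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041, 2021.

[16] L. Porkolab and L. Khachiyan. On the complexity of semidefinite programs. *J. Global Optim.*, 10(4):351–365, 1997.

[17] C. Roos, T. Terlaky, and J.-P. Vial. *Interior Point Methods for Linear Optimization*. Springer, 2005.

[18] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 375/376:406–443, 1987.

[19] S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.*, 156(11):2070–2078, 2008.

[20] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Math. Program.*, 57(1):325–335, 1992.
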